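# Root Cause Analysis of Concurrent Failures: Sharp Thresholds on the Order of Invariance Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A failure in a large system can be localized by testing which conditional distributions have changed. In a known causal graph of bounded in-degree with one sink, logarithmically many marginal tests find a single root cause, while the standard method for several root causes tests every variable. We ask how many variables a test must condition on for logarithmic search to remain possible, and we determine this number exactly. Consider $n$ variables, in-degree at most $d\ge 2$, and at most $r$ root causes. If the graph is known, the threshold is $(r-1)(d+1)$. If only its CPDAG is known, the threshold is larger by exactly $d$. For fixed $r$ and $d$, $\Theta(\log n)$ tests are needed at the threshold, and $\Omega(n)$ are needed with one conditioning variable fewer, even by randomized algorithms. For a known graph and $n$ polynomially large in $rd$, we also determine the worst-case number of tests at every order, up to an absolute constant.

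## 1 INTRODUCTION

Root Cause Analysis (RCA) separates the components that have failed from those that only show the effects of a failure. The causal approach treats a failure as a soft intervention and compares conditional distributions before and after it [Ikram et al., 2022]. Two resources matter during an incident. One is the number of these invariance tests. The other is their *order*, the size of the conditioning set, since post-failure samples are scarce and high-order tests have little power.

Ikram et al. [2025] showed that causal knowledge can reduce both. By mapping RCA to Interactive Graph Search (IGS), they proved that $\Theta(\log n+d\log_{1+d}n)$ marginal tests are needed to find one root cause in a known directed acyclic graph (DAG). For several root causes and a partial graph, they proposed a method with linearly many tests.

It is not clear from these results whether the linear cost comes from the additional root causes, the missing orientations, or the low order of the tests. A root cause does not disappear once it has been found. It keeps shifting its descendants, so later tests must spend conditioning variables to see past it.

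**Our contribution.** We show that the order of the tests decides whether the cost is logarithmic or linear.

1. Given the DAG, logarithmic search is possible exactly from order $(r-1)(d+1)$ onward. We give matching bounds below and above this threshold (Theorem 4.3). The bound of Ikram et al. [2025] corresponds to one root cause and order zero.
2. Given only the CPDAG, we find up to $r$ root causes with $O(r^2d^2(\log n+d2^d))$ tests of order at most $r(d+1)-1$ (Theorem 5.2). For fixed $r$ and $d$, this replaces the linear count by a logarithmic one.
3. We prove that this order is optimal for CPDAGs. Any smaller order requires $\Omega(n/(rd)^2)$ tests.

## 2 BACKGROUND

We give the main definitions here. Appendix A lists the standard graphical facts that we use, and Appendix B discusses related work.

**Causal Graphs.** For a DAG $D$ on $V$, we write $Pa$, $An$ and $De$ for parents, ancestors and descendants. Each vertex is its own ancestor and descendant. The *family* of $v$ is $Fa(v)=Pa(v)\cup\{v\}$. These operators extend to sets by union. A set $A$ is *ancestral* if $An(A)=A$. Its *moral graph* is the undirected graph on $A$ obtained by making $Fa(v)$ a clique for every $v\in A$.

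**Markov Equivalence and CPDAGs.** DAGs with the same d-separations are *Markov equivalent*. The completed partially directed acyclic graph (CPDAG) of an equivalence class directs exactly the edges on which all members agree. Its *chain components* are the connected components of its undirected part.

**F-NODE.** For a set $S$ of root causes, $D_S$ is $D$ together with a new source $F$ whose children are $S$. The variable $F$ indicates whether a sample was taken after the failure. We assume causal sufficiency and the extended Markov and faithfulness conditions [Jaber et al., 2020]. Thus the law of $X$ given $Z$ is invariant exactly when $F$ and $X$ are d-separated by $Z$ in $D_S$, written $F\perp X\mid Z$.

## 3 PROBLEM FORMULATION

Fix $d\ge2$, $r\ge1$ and $k\ge0$. An *instance* is a pair $(D,S)$ with $1\le |S|\le r$, where $D$ has $n$ vertices, in-degree at most $d$, and a designated vertex $t$ as its only sink. This is the situation after restricting a system to the ancestors of the metric that raised the alarm.

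**Tests.** A test $(X\mid Z)$ consists of a vertex $X$ and a set $Z\subseteq V\setminus\{X\}$. Its order is $|Z|$. It is *silent* if $F\perp X\mid Z$, and otherwise it *fires*. An algorithm knows $r$, $d$, $t$, and either $D$ or its CPDAG. It chooses tests of order at most $k$ adaptively, sees only their outcomes, and must return $S$.

**Complexity.** Let $q_{\rm DAG}$ and $q_{\rm CPDAG}$ be the optimal worst-case numbers of tests in the two settings. Our upper bounds are deterministic. Our lower bounds also hold for randomized algorithms that succeed with probability $2/3$. The hidden constants in the theorems are absolute. Throughout,
$$\kappa=(r-1)(d+1),\qquad \rho=r(d+1).$$

## 4 MULTIPLE ROOT CAUSES WITH A KNOWN GRAPH

We first describe which mechanisms a test can see. All proofs are in Appendix C.

For a test $(X\mid Z)$, let $A=An(\{X\}\cup Z)$. Let $C$ be the component of $X$ in the moral graph of $A$ after deleting $Z$. The *scope* of the test is
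$$\sigma=\{v\in A: Fa(v)\cap C\neq\emptyset\}.$$
This is the set of requisite probability nodes of Shachter [1998].

**Lemma 4.1.** *A test fires if and only if its scope meets $S$.*

For example, $(v\mid Pa(v))$ has scope $\{v\}$, so $n$ tests of order at most $d$ always suffice. To search faster, we mask each known root cause by conditioning on its family.

**Lemma 4.2.** *Let $U$ be ancestral, $B=Fa(S\cap U)$, and $x\notin U$. Then $(x\mid B)$ fires if and only if $An(x)\setminus U$ contains a root cause.*

Masking $r-1$ root causes takes up to $\kappa$ variables, and this cost can be unavoidable. Suppose their families are disjoint and feed a long directed path in rotation. A test that covers a long stretch of the path must condition on all $\kappa$ of these variables, or it fires wherever the last root cause is. The next theorem gives the full trade-off.

**Theorem 4.3.** *Let $n\ge\rho^{10}$.*

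1. *If $r\ge2$ and $k<d$, no number of tests suffices in the worst case.*
2. *If $d\le k<\kappa$, then $q_{\rm DAG}=\Theta(nd/k)$.*
3. *If $k\ge\kappa$, then*
$$q_{\rm DAG}=\Theta\big((r-1)(d+\log n)+g\log_g n\big),\qquad g=2+\frac{d}{k-\kappa+1}.$$

For $r\ge2$, order $\kappa-1$ therefore costs $\Theta(n/r)$ tests, while the cost at order $\kappa$ is logarithmic in $n$. Above the threshold, $s$ spare conditioning variables have the effect of dividing the in-degree in the IGS bound by $s+1$.

Algorithm 1 attains part 3 in polynomial time. It maintains an ancestral set $U$ whose root causes are known. Call a vertex or set $P$ *hot* if $An(P)\setminus U$ contains a root cause, and give it weight $w(P)=|An(P)\setminus U|$.

**Algorithm 1** Masked Search

```
input  DAG D with sink t, bounds r and k ≥ κ
 1: U ← ∅, R ← ∅
 2: while |R| < r and t is hot do
 3:    y ← t
 4:    while w(y) > 1 do
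 5:       x ← a topologically earliest ancestor of y with w(x) > w(y)/2
 6:       if x is not hot then U ← U ∪ An(x)
 7:       else search for a hot parent of x (Appendix C.2), adding to U
              the ancestors of all parents found not to be hot;
              y ← that parent, or x if there is none
 8:    R ← R ∪ {y}, U ← U ∪ {y}
 9: return R
```

## 5 MULTIPLE ROOT CAUSES WITH A PARTIAL GRAPH

A CPDAG need not determine the ancestors or families used by Algorithm 1. This loss has a cost even for one root cause.

**Motivating Example.** Let a chain component consist of a clique $Q$ of size $d$ and many vertices $\ell_1,\dots,\ell_m$, each adjacent to all of $Q$. Any $\ell_i$ may be the source of the component. If that source fails, the shift passes through $Q$ to every other $\ell_j$. A downstream test can then distinguish groups of these candidates only by conditioning on all of $Q$. Together with the masks for $r-1$ other root causes, this takes $\kappa+d=\rho-1$ variables.

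We show that no CPDAG needs more. Call a test *allowed* if its order is at most $\rho-1$. Call an instance *admissible* if it has the given CPDAG and sink. An *answer sheet* assigns an outcome to every allowed test, and it need not come from any instance. The key step is that every answer sheet has a short certificate.

**Lemma 5.1.** *For every answer sheet $\alpha$, there are at most $d\rho+1$ allowed tests and a set $M$ with $|M|\le\rho$ such that every admissible instance agreeing with $\alpha$ on these tests has $Fa(S)\subseteq M$.*

The length of the certificate does not depend on $n$. We can therefore use the halving method of exact learning [Hegedűs, 1995, Hellerstein et al., 1996].

**Algorithm 2** Search from a CPDAG

```
input  CPDAG G with sink t, bounds r and d
 1: H ← the answer sheets of all admissible instances
 2: repeat
 3:    α ← the test-by-test majority of H
 4:    run the tests that Lemma 5.1 gives for α, and let M be its set
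 5:    remove from H every sheet contradicted by an outcome
 6: until all outcomes in line 4 agree with α
 7: return the root causes in M (Lemma C.6)
```

**Theorem 5.2.**

1. *If $k\ge\rho-1$, then $q_{\rm CPDAG}=O(\rho^2(\log n+d2^d))$.*
2. *If $k<\rho-1$ and $n\ge\rho^{10}$, then $q_{\rm CPDAG}=\Omega(n/\rho^2)$.*
3. *If $k\ge d$, then $q_{\rm CPDAG}\le(d+1)2^dn$.*

Since $q_{\rm CPDAG}\ge q_{\rm DAG}$, we obtain the following complete picture for fixed $r,d\ge2$.

| Order of tests | DAG known | CPDAG known |
|---|---|---|
| $k<d$ | impossible | impossible |
| $d\le k<\kappa$ | $\Theta(n)$ | $\Theta(n)$ |
| $\kappa\le k<\kappa+d$ | $\Theta(\log n)$ | $\Theta(n)$ |
| $k\ge\kappa+d$ | $\Theta(\log n)$ | $\Theta(\log n)$ |

The table is unchanged if $X$ may be a set with $|X|+|Z|\le k+1$. Such a test fires exactly when $(x\mid Z)$ fires for some $x\in X$.

## 6 CONCLUSION

Neither concurrent failures nor missing orientations force a linear search. Each additional root cause raises the order required for logarithmic search by $d+1$, and knowing only the CPDAG raises it by $d$.

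These are worst-case results for exact tests. The lower bounds do not cover methods that estimate the changed mechanisms or use the sizes of the shifts. We have also bounded only the number of tests in Algorithm 2, and a fast implementation of it remains open.

## A GRAPH NOTATIONS AND STANDARD FACTS

**Fact A.1** [Lauritzen et al., 1990]. Sets $X$ and $Y$ are d-separated by $Z$ if and only if $Z$ separates them in the moral graph of $An(X\cup Y\cup Z)$.

**Fact A.2** [Pearl, 1988]. The relation $X\perp Y\mid Z$ is symmetric, and it holds if and only if it holds for every pair in $X\times Y$ (*composition*). Moreover, $X\perp Y\cup W\mid Z$ holds if and only if both $X\perp Y\mid Z$ and $X\perp W\mid Z\cup Y$ hold (*chain rule*).

**Fact A.3** [Verma and Pearl, 1990]. Two DAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders.

**Fact A.4** [Andersson et al., 1997]. The chain components of a CPDAG can be ordered so that every directed edge goes from an earlier component to a later one. Each component $T$ is chordal, and its vertices share the same set of parents outside $T$, denoted $Pa(T)$. Every DAG in the class orients $T$ without unshielded colliders.

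Consequently, the family of $v\in T$ consists of $Pa(T)$ and a clique of $T$. Every clique of $T$ has at most $d+1-|Pa(T)|$ vertices. Charging each clique to its last vertex in a topological order shows that any $j$ vertices of $T$ contain at most $2^dj$ nonempty cliques. For $K\subseteq T$, we write $N(K)$ for the neighbors of $K$ in $T\setminus K$.

## B RELATED WORK

**Root Cause Analysis.** The closest work is Ikram et al. [2025], from which we take the connection to IGS and the use of a CPDAG learned before the failure. Lee et al. [2026] give Bayesian consistency guarantees for RCA from a CPDAG. Those guarantees concern samples, whereas ours concern the number and order of tests.

**Graph Search and Group Testing.** IGS is due to Tao et al. [2019], and its tight bounds are due to Lu et al. [2023]. The latter also allow $k$ reachability questions per probe and obtain a term $(d/k)\log_{1+d}n$. Conditioning behaves differently: in Theorem 4.3, the base of the logarithm shrinks as well. Our tree construction thickens the complete trees used in IGS lower bounds. Lemma 4.1 also makes RCA a form of graph-constrained group testing [Cheraghchi et al., 2012], in which the constraint on a tested set is the conditioning needed to isolate it.

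**Order and Number of Independence Tests.** Wienöbst and Liśkiewicz [2020] and Kocaoglu [2023] characterize what low-order tests reveal about an unknown DAG. Korhonen et al. [2024] study both order and number for learning Markov networks. Zhang et al. [2024] and Franquesa Monés et al. [2026] count the tests needed to verify or learn an equivalence class. We know of no earlier order threshold for sublinear identification of multiple intervention targets.

## C THEOREMS AND PROOFS

### C.1 PROOFS OF LEMMAS 4.1 AND 4.2

*Proof of Lemma 4.1.* In $D_S$, the ancestors of $\{F,X\}\cup Z$ are $A\cup\{F\}$. Their moral graph is that of $A$, with $F$ joined to $Fa(v)$ for each $v\in S\cap A$. Apply Fact A.1. □

*Proof of Lemma 4.2.* The scope lies in $An(x)\cup U$. It avoids $S\cap U$, whose families are conditioned on. A directed path to $x$ from a vertex outside $U$ avoids $U\supseteq B$, so the scope contains $An(x)\setminus U$. □

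### C.2 THEOREM 4.3: UPPER BOUND FOR $k\ge\kappa$

Algorithm 1 keeps $U$ ancestral, $S\cap U=R$, and $y$ hot. When $w(y)=1$, we have $An(y)\setminus U=\{y\}$, so $y\in S$. The algorithm is therefore correct. Lines 2 and 6 use Lemma 4.2 with $B=Fa(R)$. It remains to implement line 7 with $s=k-|R|(d+1)$ spare conditioning variables.

**Testing several parents at once.** Let $P$ consist of the members of $Pa(x)\setminus An(B)$ that are not proper ancestors of other members. Then
$$An(\{x\}\cup B)=\{x\}\cup An(P\cup B).$$
For $\Gamma\subseteq P$, let $H_\Gamma$ be the moral graph of $An(\Gamma\cup B)$ with $B$ deleted. Let $K_p$ be the component of $p$ in $H_{\{p\}}$, and put $K_\Gamma=\bigcup_{p\in\Gamma}K_p$. A directed path that starts outside $An(B)$ avoids $B$, so
$$v\in An(p)\setminus An(B)\ \Longrightarrow\ Fa(v)\setminus B\subseteq K_p.\tag{1}$$

*Link* $p,p'\in P$ if $K_p\cap K_{p'}\ne\emptyset$, and call the components of this link graph *classes*. For a class $\Gamma$, the set $K_\Gamma$ is a component of $H_P$. To see this, take an edge of $H_P$ with an endpoint in $K_p$. If it comes from the family of a vertex in $An(B)$, it lies in $H_{\{p\}}$ and hence in $K_p$. Otherwise, by (1), it lies in some $K_{p'}$ that meets $K_p$.

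Write $\Gamma^+=K_\Gamma\cap Pa(x)$. These sets are disjoint for distinct classes.

**Lemma C.1.** *(a) If $\Gamma\subseteq P$ is connected in the link graph and $p\in\Gamma$, then $(p\mid B\cup(\Gamma\setminus\{p\}))$ fires if and only if $\Gamma$ is hot.*

*(b) If $\Gamma$ is a union of classes, then $(x\mid B\cup\Gamma^+)$ fires if and only if $x\in S$ or $P\setminus\Gamma$ is hot.*

*Proof.* Both scopes avoid $R$, since $B$ is conditioned on.

(a) The set $K_\Gamma$ is connected in $H_\Gamma$. The neighbors of a member of $\Gamma$ in $H_\Gamma$ are its parents outside $B$. They are pairwise adjacent and lie outside $\Gamma$. Deleting $\Gamma\setminus\{p\}$ therefore leaves the rest of $K_\Gamma$ connected, and each deleted vertex has a parent in that rest. Hence the scope contains $K_\Gamma\supseteq An(\Gamma)\setminus U$. It is also contained in $An(\Gamma)\cup U$.

(b) After deleting $B$, the relevant moral graph is $H_P$ together with a clique on $Fa(x)\setminus B$. Once $\Gamma^+$ is deleted, the component of $x$ contains $K_{P\setminus\Gamma}$ and misses $K_\Gamma$. By (1), the part of the scope outside $U$ is $\{x\}\cup(An(P\setminus\Gamma)\setminus U)$. □

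One test of order at most $k$ now decides whether a union of classes $\Gamma$ with $|\Gamma^+|\le s$ is hot, apart from one exceptional case.

- If $|R|=r-1$, exactly one root cause lies outside $U$, and it is in $An(x)$. By (b), $\Gamma$ is hot exactly when $(x\mid B\cup\Gamma^+)$ is silent.
- If $|R|<r-1$, then $s>d$. We first run $(x\mid Pa(x))$, once for this $x$. If it shows $x\notin S$, we apply (b) to $P\setminus\Gamma$.

The exception is $|R|<r-1$ and $x\in S$. Here we test the parents outside $U$ singly, by Lemma 4.2, until one is hot. Each silent test moves a parent of a root cause into $U$ permanently. These silent tests number at most $rd\le2(r-1)d$ over the whole run. The remaining $O(1)$ tests of such a step at least halve $w(y)$.

**Forming groups.** Outside the exceptional case, put $\gamma=2+d/(s+1)$. We cover $P$ by at most $5\gamma$ ordered groups, each of whose prefixes can be tested for hotness with at most two tests.

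At most $d/(s+1)$ classes have $|\Gamma^+|>s$. For each of them, cut an Euler tour of a spanning tree into segments of at most $s+1$ visits. Each segment is a group with link-connected prefixes. This gives at most $3d/(s+1)$ groups.

Pack the other classes one after another into groups with $\sum|\Gamma^+|\le s$, opening a new group only when necessary. Two consecutive groups have total size above $s$, so there are at most $2d/(s+1)+1$ of them. List each group class by class, and list each class in an order with connected prefixes. A prefix then consists of whole classes and one link-connected set, as required.

**Counting tests.** Let $W=w(y)$ at the start of the step. Repeatedly test an untested group of largest current weight, adding its ancestors to $U$ if it is not hot. If no group is hot, then $w(x)=1$ and the inner loop ends after $O(\gamma)$ tests.

Otherwise, suppose the $i$-th group tested is the first hot one, and its weight is $W_1$. Each earlier group removed at least $W_1$ vertices, so $W_1\le W/i$. Write the group as $p_1,p_2,\dots$, and set
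$$w_j=\big|An(p_j)\setminus\big(U\cup An(\{p_1,\dots,p_{j-1}\})\big)\big|.$$
These numbers sum to $W_1$. The first hot prefix ends at an index $j$ with $w_j\ge1$. An alphabetic search tree finds this index with at most $\log_2(W_1/w_j)+2$ prefix questions [Gilbert and Moore, 1959]. Add $An(\{p_1,\dots,p_{j-1}\})$ to $U$ and return $p_j$.

The new weight is $W'=w_j$. By the choice of $x$, we have $W'\le W/\max(2,i)$. Since $i\le5\gamma$, the step costs
$$O\big(i+\log(W/W')\big)=O\big(\gamma\log_\gamma(W/W')\big).$$
Line 6 halves the weight with one test. The costs telescope to $O(\gamma\log_\gamma n)$ per root cause. We have $\gamma\le3$ while $|R|<r-1$, and $\gamma=g$ when $|R|=r-1$. This proves the bound. □

### C.3 THEOREM 4.3: UPPER BOUND FOR $d\le k<\kappa$

Call $W\subseteq V$ *convex* if directed paths between its vertices stay in $W$.

**Lemma C.2.** *Every connected convex set $W$ is the scope of a test of order at most $d|W|$.*

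*Proof.* Let $X$ be a sink of $D[W]$. Let $Z$ consist of its other sinks and $Fa(W)\setminus W$. Then $A=An(W)$. By convexity, no vertex of $A\setminus W$ has a parent in $W$. Hence $C\subseteq W$ and $\sigma\subseteq W$.

The moral neighbors of a sink of $D[W]$ are its parents, which are pairwise adjacent. Deleting the other sinks therefore leaves $W\setminus Z$ connected, and each of them has a parent there. Thus $\sigma=W$. At least $|W|-1$ of the at most $d|W|$ edges into $W$ start in $W$, so $|Z|\le|Fa(W)|-1\le d|W|$. □

Let $m=\lfloor k/(4d)\rfloor$. If $m\le1$, test each vertex given its parents, which takes $n\le8nd/k$ tests.

Otherwise, start from the partition of $V$ into singletons and consider its quotient DAG. Call a part *small* if it has fewer than $m$ vertices. Call an edge of the quotient *tight* if it is the only directed path between its ends. While a tight edge joins two small parts, merge them. The quotient stays acyclic, and all parts stay connected and of size below $2m$.

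At the end, each small part not containing $t$ has a tight outgoing edge, whose head is a large part. Assign it to that head. For each large part $W_0$, split the parts assigned to it into batches of total size below $2m$, all but one of size at least $m$. Use one empty batch if nothing is assigned.

The union of $W_0$ and a batch is connected and has fewer than $4m\le k/d$ vertices. It is also convex. No path of the quotient leads from $W_0$ to the batch, and by tightness the only path from a batch member to another of these parts is its edge to $W_0$.

These unions and the part containing $t$ cover $V$, and there are at most $2n/m+1=O(nd/k)$ of them. Test each by Lemma C.2. Then test each vertex of every firing set given its parents. A part has fewer than $2md$ incoming edges, so a vertex belongs to at most $2md+2\le k$ sets. The second stage takes at most $rk\cdot k/d\le\rho^3\le nd/k$ tests. □

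### C.4 THEOREM 4.3: LOWER BOUNDS

By averaging, it suffices to bound the success of deterministic algorithms on a uniformly random member of a family of instances. We reach exactly $n$ vertices by appending a directed path after the sink.

**Lemma C.3.** *Suppose $\nu$ instances give the algorithm the same input and have distinct root cause sets. If every test of order at most $k$ has the same outcome on all but at most $m$ of them, then at least $(2\nu/3-1)/m$ tests are needed.*

*Proof.* Follow the algorithm for $q$ tests, always giving the common outcome. At most $qm$ instances leave this run, and its output is correct for at most one. □

**Part 1.** Take the complete DAG on $x_1,\dots,x_{d+1}$, in this order. If $x_{d+1}\in\sigma$, every $x_i\notin Z$ lies in $C$. Since $|Z|<d$, one of them belongs to $Fa(x_d)$, so $x_d\in\sigma$. No test distinguishes $\{x_d\}$ from $\{x_d,x_{d+1}\}$. □

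The other constructions use a *pool* $\Pi$. It consists of a set $S_0$ of $r-1$ vertices together with $d$ private source parents for each. Thus $\Pi=Fa(S_0)$ and $|\Pi|=\kappa$.

**Part 2.** Add a path $y_1\to\dots\to y_{n-\kappa}$. Going cyclically through $\Pi$, give each $y_i$ the next $d-1$ pool vertices as parents. Consider $S=S_0\cup\{y_i\}$ for $i\ge\kappa$.

A test whose scope meets $S_0$ always fires. Suppose its scope avoids $S_0$ and contains some $y_i$ with $i\ge\kappa$. Then $\Pi\subseteq A$, so $C\cap\Pi=\emptyset$. Hence $C$ is an interval of the path, and all its pool parents lie in $Z$. This gives
$$\min\{\kappa,(d-1)|C|\}\le k<\kappa.$$
Therefore $|\sigma|\le|C|+1\le3k/d$, and Lemma C.3 yields $\Omega(nd/k)$. □

**Part 3, the first term.** A decision tree of depth $q$ has at most $2^q$ outputs. So $2^q\ge\frac23\binom nr$, which gives $q=\Omega(r\log n)$.

Next, take a directed path of $r-1$ root causes, each with $d-1$ private source parents, and let one of these sources be the last root cause. If a scope contains such a source but not its child, then the child is outside $A$. The source is then isolated in the moral graph, so it equals $X$. Lemma C.3 with $m=1$ gives $q\ge\frac23(r-1)(d-1)-1$.

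**Part 3, the term $g\log_g n$.** A *tail* is a path $c_0\to\dots\to c_\kappa$ in which $c_i$, for $i\ge1$, also has the $i$-th pool vertex as a parent. For any test,
$$C\text{ contains a tail and }\sigma\cap S_0=\emptyset\ \Longrightarrow\ \Pi\subseteq Z.\tag{2}$$
Indeed, $\Pi\subseteq A$ in this case, and a pool vertex outside $Z$ would lie in $C\cap Fa(S_0)$.

Put $s=k-\kappa$ and $b=\lfloor d/(s+1)\rfloor$. If $b<100$, the bound $\Omega(\log n)$ suffices. Assume $b\ge100$, so that $b\le\rho$ and $k+1\le\rho$.

Take a complete $b$-ary tree of height $2h$. Replace each leaf by a tail, whose last vertex is its *candidate*. Replace each internal node by a *bundle* of $s+1$ vertices. The parents of each vertex in a bundle are all vertices of the child bundles, or all child candidates. Add a common child of the top bundle.

This graph has in-degree at most $d$ and at most $2\rho b^{2h}$ vertices. Choose the largest $h$ with $2\rho b^{2h}\le n$. Then $b^{2h}>n/(2\rho^3)\ge n^{0.6}$, so $h\ge0.3\log_b n$. Let $S=S_0\cup\{y\}$ for a uniform candidate $y$, and identify $y$ with its address of $2h$ digits.

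Call a tail and its candidate *untouched* by a test if the tail avoids $\{X\}\cup Z$. At most $k+1$ tails are touched.

*Claim. On untouched candidates, a test is either constant or asks whether the address has a given prefix.*

We may assume that $\sigma$ avoids $S_0$ and contains an untouched candidate $y$. Its whole tail lies in $C$, so $\Pi\subseteq Z$ by (2). Hence every bundle has a vertex outside $Z$. The bundle directly above $y$ meets $A$. Let $a$ be the highest tree node above $y$ whose bundle meets $A$.

Everything strictly below $a$ lies in $A$. The vertices feeding any bundle that meets $A$ are pairwise adjacent in the moral graph. Since no bundle is deleted entirely, all untouched candidates below $a$ lie in $C$. If $a$ is not the root, the bundle above it misses $A$, so $\Pi$ separates its subtree from all other candidates. This proves the claim.

Now let an algorithm make $q\le bh/100$ tests. In its *ideal run*, each test is answered by the constant or prefix question from the claim. Maintain a known prefix of the address. When a question extends this prefix, compare its further digits with the address one at a time. Stop at a mismatch, at the end of the question, or when $h$ digits are known. Each question causes at most one mismatch.

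Suppose $h$ digits become known. The numbers of mismatches at the $h$ positions determine these digits, by replaying the run. They sum to at most $q$, so this event has probability at most
$$\binom{q+h}{h}b^{-h}\le\left(\frac{e(1+q/h)}{b}\right)^h\le0.06.$$

Otherwise, the first $h$ digits determine the entire ideal run. The real run can differ from it only if one of its $q$ tests touches the tail of $y$. Among the $b^h\ge n^{0.3}$ completions of these digits, the algorithm therefore succeeds on at most
$$q(k+1)+1\le\rho^2h/100+1\le b^h/50.$$
Here we used $\rho\le n^{0.1}$ and $h\le\log_2n\le n^{0.1}$, valid because $n\ge100^{10}$. The total success probability is at most $0.08$. Thus $\Omega(bh)=\Omega(g\log_gn)$ tests are needed. □

### C.5 PROOF OF LEMMA 5.1

For a chain component $T$, a vertex $X\in T$ and $Y\subseteq T\setminus\{X\}$, define the *local test* $[X\mid Y]=(X\mid Y\cup Pa(T))$. Its *zone* is the component of $X$ in $T\setminus Y$.

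**Lemma C.4.** *A local test with target $X$ and zone $K$ fires if and only if some $v\in S\cap T\cap An(\{X\}\cup N(K))$ has $Fa(v)\cap K\ne\emptyset$. In particular, local tests with the same target and zone have the same outcome.*

*Proof.* By Fact A.4, no vertex of $A\setminus T$ has a parent in $T$, and families in $T$ meet $T$ in cliques. Hence $C\subseteq K$, and any $v\in\sigma$ lies in $K\cup N(K)$. A directed path from $v$ to $Y$ stays in $T$ and meets $N(K)$. This proves necessity.

Conversely, such a $v$ lies in $A$. Take $u\in Fa(v)\cap K$ and a shortest path from $X$ to $u$ in $K$. It is induced, so it has no collider. Its vertices are therefore ancestors of $X$ or $u$, and $u\in C$. □

**Lemma C.5** (folklore). *In a chordal graph, if $K$ is connected and $Q\subseteq N(K)$ is a clique, some vertex of $K$ is adjacent to all of $Q$.*

*Proof.* Take $u\in K$ with the most neighbors in $Q$, and suppose it misses $z\in Q$. Take a shortest path from $u$ to $z$ through $K$. A neighbor of $u$ in $Q$ is adjacent to both ends of this induced path, so by chordality it is adjacent to the whole path. The vertex before $z$ then has more neighbors in $Q$ than $u$ has. □

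*Proof of Lemma 5.1.* Put $L=d\rho+1$. If $\alpha$ agrees with no admissible instance on some set of at most $L$ tests, the lemma holds vacuously. We may therefore assume:

$(*)$ If at most $L-1$ values of $\alpha$ force the outcome of an allowed test in all admissible instances, then $\alpha$ assigns that outcome.

Fix the DAG $D^\circ$ of one admissible instance and a topological order $\prec$ of it. For $x\in T$, put
$$\pi(x)=Pa_{D^\circ}(x)\cap T,\qquad Q_x=\pi(x)\cup\{x\},\qquad T_x=De_{D^\circ}(x)\cap T.$$
Then $Q_x$ is a clique, and
$$N(T_x)\subseteq\pi(x).\tag{3}$$
To prove (3), let $u\in N(T_x)$ and let $y$ be its earliest neighbor in $T_x$, so $u\to y$ in $D^\circ$. If $y\ne x$, a parent of $y$ in $T_x$ would be an earlier neighbor of $u$. In particular, $T_x=T$ for the first vertex $x$ of $T$.

**Step 1: selecting at most $r$ cliques.** We use a scan in the spirit of the greedy clique cover of Gavril [1972]. Start with $Y_T=\emptyset$ for every $T$, and scan the vertices in decreasing $\prec$ order. At $x\in T$, check whether $\alpha$ says that $[X\mid Y_T\cup\pi(x)]$ fires for some $X\in T_x\setminus Y_T$. If so, *select* $x$, record one such test as its *witness*, and add $Q_x$ to $Y_T$. Stop once $r$ vertices have been selected. Every test consulted has order at most $\kappa+d=\rho-1$.

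Once $x$ has been scanned, $Y_T\cap T_x$ never changes. We establish three properties.

*(a) If $x$ has been scanned and $X\in T_x\setminus Y_T$, then $\alpha$ declares silent some allowed local test with target $X$ whose zone is the component of $X$ in $T_x\setminus Y_T$.*

If $x$ was not selected, the test consulted at $x$ works, by (3). Otherwise $X\ne x$. Let $x'$ be the earliest $D^\circ$-ancestor of $X$ in $T_x\setminus\{x\}$. Then $\pi(x')\subseteq Q_x\subseteq Y_T$. By (3), $X$ has the same component in $T_{x'}\setminus Y_T$ as in $T_x\setminus Y_T$. Induction along the scan gives (a).

*(b) In an admissible instance agreeing with the witnesses, each selected $x\in T$ has its own root cause $v_x\in T$ with $Fa(v_x)\cap T\subseteq T_x\cup\pi(x)$.*

The witness of $x$ has its zone inside $T_x$. By Lemma C.4, this zone meets the family of a root cause $v_x\in T$, and (3) gives the inclusion. Suppose $x'\in T$ is selected after $x$. The zone of its witness avoids $\pi(x)$. If this zone met $T_x$, it would be a component of $T_x\setminus Y_T$, because $\pi(x')$ misses $T_x$. This contradicts (a), Lemma C.4 and $(*)$. So the zone misses $T_x\cup\pi(x)$, and $v_{x'}\ne v_x$.

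*(c) When the scan ends, for every $T$ and $X\in T\setminus Y_T$, at most $r$ values of $\alpha$ force $[X\mid Y_T]$ to be silent.*

If fewer than $r$ vertices were selected, apply (a) to the first vertex of $T$. If $X\in T_x$ for a selected $x$, apply (a) to $x$. In the remaining case, the $r$ witnesses force $S$ to consist of the vertices $v_x$. The zone of $[X\mid Y_T]$ misses $T_x\cup\pi(x)$ for every selected $x\in T$, so the test is silent by (b) and Lemma C.4.

Define
$$M=\bigcup_{T:\,Y_T\ne\emptyset}\big(Y_T\cup Pa(T)\big).\tag{4}$$
This is the union of the $D^\circ$-families of the selected vertices, so $|M|\le\rho$.

**Step 2: saving one variable.** Suppose $|M|=\rho$. Then $r$ vertices were selected, and their $D^\circ$-families are disjoint and of size $d+1$. Each selected $Q_x$ is thus a maximum clique of its component. The tests $[z\mid Y_T\setminus\{z\}]$, for all $T$ and $z\in Y_T$, are allowed.

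First suppose that $\alpha$ says they all fire. Consider an admissible instance agreeing with them and with the witnesses, which is at most $\rho+r\le L$ tests. We show that $Fa(v_x)\cap T=Q_x$, by induction over the selected $x\in T$ in increasing $\prec$ order.

For $z\in Q_x$, let $K_z$ be the zone of $[z\mid Y_T\setminus\{z\}]$. It consists of $z$ and the components of $T\setminus Y_T$ adjacent to $z$. It misses $Q_{x'}$ for selected $x'\prec x$ in $T$. By (3), it misses $T_{x'}\cup\pi(x')$ for selected $x'\succ x$ in $T$. Since the test fires, $K_z$ must meet $Fa(v_x)$.

If the clique $Fa(v_x)\cap T$ had vertices outside $Y_T$, they would lie in one component $K$ of $T\setminus Y_T$. Every $z\in Q_x$ would then be adjacent to $K$, and Lemma C.5 would enlarge the maximum clique $Q_x$. So $Fa(v_x)\cap T\subseteq Y_T$. It therefore contains every $z\in Q_x$, and by maximality it equals $Q_x$. This gives $Fa(S)=M$ and proves the lemma in this case.

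Otherwise, $\alpha$ declares some $[z\mid Y_T\setminus\{z\}]$ silent. Remove $z$ from $Y_T$ and redefine $M$ by (4). By disjointness, $z$ leaves $M$. By the chain rule, (c) still holds with $r+1$ values in place of $r$.

We may now assume $|M|\le\rho-1$. Every test $[X\mid Y_T]$ is then allowed, and $\alpha$ declares it silent by $(*)$.

**Step 3: from local to global silence.** Order the chain components as in Fact A.4. Let $V_j$ be the union of the first $j$ components, and let $M_j\subseteq V_j$ be the union (4) over these components. We show by induction that $\alpha$ declares $(X\mid M_j)$ silent for all $X\in V_j\setminus M_j$.

Let $T$ be the $j$-th component and put $M'=M_{j-1}\cup Pa(T)$. By Fact A.1, every admissible instance satisfies
$$T\perp V_{j-1}\setminus Pa(T)\mid Pa(T)\cup\{F\}.\tag{5}$$
By induction and composition, at most $d$ values of $\alpha$ force
$$F\perp Pa(T)\setminus M_{j-1}\mid M_{j-1}.\tag{6}$$

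Let $X\in T\setminus Y_T$. The silence of $[X\mid Y_T]$, together with (5) and the chain rule, gives $F\perp X\mid M'\cup Y_T$. If $Y_T\ne\emptyset$, this is the claim. If $Y_T=\emptyset$, combining it with (6) gives $F\perp X\mid M_{j-1}$, and $M_{j-1}=M_j$.

Let $X\in V_{j-1}\setminus M_j$. Only the case $Y_T\ne\emptyset$ needs proof. The induction hypothesis and (6) give $F\perp X\mid M'$, by composition and the chain rule. From (5) we get $X\perp Y_T\mid M'\cup\{F\}$. The chain rule then gives $F\perp X\mid M_j$.

Each deduction uses at most $d+1$ values of $\alpha$, so $(*)$ completes the induction.

**Step 4: the certificate.** Let $E=(\{t\}\cup Pa_{D^\circ}(M))\setminus M$. Take the at most $L$ tests $(X\mid M)$ with $X\in E$. An admissible instance agreeing with $\alpha$ on them has $F\perp E\mid M$. Since $t\in E\cup M$, this is separation in the moral graph of all of $D_S$.

Suppose $u\in Fa(S)\setminus M$. Follow a directed path of $D^\circ$ from $u$ toward $t$, stopping just before it first enters $M$, or at $t$ if it never does. This path avoids $M$, ends in $E$, and lies in the skeleton of $D$. Since $u$ is a moral neighbor of $F$, this contradicts the separation. Hence $Fa(S)\subseteq M$. □

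### C.6 PROOF OF THEOREM 5.2

**Lemma C.6.** *Given the CPDAG and a set $M\supseteq Fa(S)$ of size at most $\rho$, one can find $S$ with $O(\rho^2d2^d)$ tests of order at most $d$.*

*Proof.* Fix $z\in M$, in chain component $T$. For every other $u\in M\cap T$, define $J_u\subseteq N(z)$ as follows. If $u$ is adjacent to $z$, put $J_u=\{u\}$. Otherwise put $J_u=N(K_u)$, where $K_u$ is the component of $u$ after deleting $z$ and its neighbors from $T$. Two nonadjacent members of $J_u$ would give a chordless cycle through $z$. So $J_u\cup\{z\}$ is a clique, and $|J_u|\le d$.

Let $J=\bigcup_uJ_u$. Run $[z\mid P]$ for every clique $P\subseteq J$, including the empty one. These are at most $1+\rho d2^d$ tests of order at most $d$. If $z\in S$, they all fire.

If $z\notin S$, take $P=Pa_D(z)\cap J$, and suppose the test fires. By Lemma C.4, its zone contains a vertex $u\in Fa(S)$ that is a proper ancestor of $z$. Every $a\in J_u$ is a parent of $z$. Otherwise an induced path from $z$ through $a$ to $u$, having no collider, would be directed from $z$ to $u$. Thus $J_u\subseteq P$, which keeps $u$ out of the zone. This is a contradiction, so the test is silent. □

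**Parts 1 and 3.** By Fact A.4, a pair $(v,Pa(v))$ is specified by a clique of a chain component and one of its vertices. There are at most $(d+1)2^dn$ such choices. Running the corresponding tests proves part 3, because $v\in S$ exactly when all of its tests fire.

By Fact A.3, the CPDAG and the pairs $(v,Pa(v))$ for $v\in S$ determine the equivalence class of $D_S$, and hence its answer sheet. So Algorithm 2 starts with $\log|H|=O(r(d+\log n))$. Every round except the last contradicts a majority value and at least halves $H$. The true sheet is never removed. The rounds therefore take $O(\rho^2(d+\log n))$ tests in total. In the last round, Lemma 5.1 gives $Fa(S)\subseteq M$, and Lemma C.6 finishes the search. □

**Part 2.** Take the pool $\Pi$, a complete DAG $Q$ on $d$ vertices, and $m$ tails with first vertices $\ell_1,\dots,\ell_m$. Add a directed path of $m$ vertices, whose $j$-th vertex has the end of the $j$-th tail as a parent. We can take $m=\Omega(n/\rho)$.

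In $D_0$, every vertex of $Q$ points to every $\ell_j$. In $D_i$, reverse the edges between $Q$ and $\ell_i$. All these DAGs have in-degree at most $d$ and the same unique sink. By Fact A.3 they are Markov equivalent, and they remain so when $F$ is attached to $S_0$. Consider the $m$ instances $(D_i,S_0\cup\{\ell_i\})$.

Fix a test of order at most $k\le\kappa+d-1$. If it fires for $(D_0,S_0)$, it fires in every instance. Suppose it does not, and let tail $i$ be untouched. Since $\ell_i$ is a source of $D_i$, the test fires in instance $i$ exactly when $\ell_i$ and $X$ are d-connected given $Z$. This condition is the same in $D_i$ and $D_0$.

*Case (i): $Q\not\subseteq Z$.* Work in $D_0$ and put $A'=An(\{X\}\cup Z\cup Q)$. The vertex $\ell_i$ is adjacent to the nonempty clique $Q\setminus Z$. If $\ell_i\notin A'$, adding it to $A'$ creates only its edges to $Q$. So the condition holds exactly when $Q\setminus Z$ lies in the component of $X$ in the moral graph of $A'$ with $Z$ deleted. This does not depend on $i$.

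*Case (ii): $Q\subseteq Z$.* Then $\Pi\not\subseteq Z$. If the test fired in instance $i$, then $\ell_i\in C$ would have a moral neighbor outside $Q$. Its child in the tail would then lie in $A$. Each later tail vertex has only one child and is outside $\{X\}\cup Z$, so the whole tail would lie in $A$, and hence in $C$. This contradicts (2), so the test is silent.

Every test thus has the same outcome on all but at most $k+1<\rho$ instances. Lemma C.3 gives the bound $\Omega(n/\rho^2)$. □
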